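\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lem}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}[Theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Wasserstein quantiles at the critical scale]{Quantiles of the empirical Wasserstein distance at the critical scale and their least favourable measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

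\begin{abstract}
Let $\hat{\P}_N$ be the empirical measure of $N$ i.i.d.\ samples from a law $\P$ on a convex body in $\R^d$, $d\ge2$. For every $\P$ and every norm, we find the exact first-order asymptotics of the quantiles of the $1$-Wasserstein distance between $\hat{\P}_N$ and $\P$, at the confidence levels for which mean and deviation have the same size. In the limit, the variance of a Lipschitz function competes with a homogenised matching energy. In the plane this energy solves a Monge--Amp\`ere equation.

We then maximise over $\P$ (along subsequences if $d=2$). As the level rises, the least favourable measures move from the uniform distribution to the ends of a diameter, and we characterise the bodies on which a two-point law eventually becomes optimal. This disproves a conjecture of Cohen, Tegn\'er and Wiesel as stated and gives a corrected form of it. On the cube with the $\ell_1$-norm we obtain a finite-sample result: beyond a constant multiple of the worst-case mean, the Wasserstein distance obeys Hoeffding's inequality for a single function, with no loss.
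\end{abstract}

\maketitle

\section{Notation and main results}\label{sec:main}

A Wasserstein ball around the empirical measure is a confidence region for the sampling law once its radius reaches the appropriate quantile of the sampling error. We compute these quantiles to first order in every dimension $d\ge2$, and we describe the laws for which they are largest.

Fix $d\ge 2$ and a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$ and closed dual unit ball $\B$. Let $K\subset\R^d$ be convex and compact, with volume $|K|>0$ and diameter $D$. A pair $(a,b)\in K^2$ with $\|b-a\|=D$ is called a \emph{diameter}, and $(\delta_a+\delta_b)/2$ is the \emph{fair coin} on it. We write $\mathfrak{P}(K)$ for the probability measures on $K$, $\mathcal{U}(K)$ for the uniform one and $\Rightarrow$ for weak convergence. The density of the absolutely continuous part of $\P\in\mathfrak{P}(K)$ is denoted by $\rho$. Let $\hat{\P}_N$ be the empirical measure of $N$ independent samples from $\P$, whose joint law is $\P^\otimes$. If $\Lip_1$ is the set of $1$-Lipschitz functions on $\R^d$, the $1$-Wasserstein distance is
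\[
\W(\hat{\P}_N,\P)=\sup_{f\in\Lip_1}\Delta_Nf,\qquad \Delta_Nf:=\int f\,d(\hat{\P}_N-\P),
\]
and its quantiles are
\[
q_N(\P,\alpha):=\inf\big\{x \ |\ \P^\otimes(\W(\hat{\P}_N,\P)\le x)\ge\alpha\big\}.
\]
We also set
\[
r_N:=\begin{cases}(\log N/N)^{1/2},& d=2,\\ N^{-1/d},& d\ge3,\end{cases}
\qquad s_N:=Nr_N^2 .
\]

The largest possible mean of $\W(\hat{\P}_N,\P)$ has order $r_N$, see \cite{AKT,BL,FG}. Sharp asymptotics are known in two regimes. The first is the law of large numbers. For $d\ge3$, Dobri\'c and Yukich \cite{DY} showed that $\W(\hat{\P}_N,\P)/r_N$ converges to a multiple of $\int\rho^{1-1/d}$, see also \cite{BB}. For the uniform measure in the Euclidean plane, the existence of the limit is a recent result of Armegioiu, Goldman, Grotto and Trevisan \cite{AGGT}, see also \cite{HWWM}. The second regime is that of deviations much larger than $r_N$. These obey a moderate deviation principle governed by the largest variance of a $1$-Lipschitz function \cite{Wu,GO,BO}. Between the two regimes we know only of inequalities, such as those of \cite{BGV,FG} and the bound
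\begin{equation}\label{eq:sum}
q_N(\P,\alpha)\le \E\,\W(\hat{\P}_N,\P)+D\sqrt{\frac{1}{2N}\log\frac1{1-\alpha}},
\end{equation}
see \cite{WB}. Explicit estimates of the first term are given in \cite{Kl,Fo}.

Cohen, Tegn\'er and Wiesel \cite{CTW} asked which $\P$ maximises $q_N(\P,\alpha)$. Their answer for an interval is a mixture
\[
\P^\lambda:=\lambda\frac{\delta_a+\delta_b}{2}+(1-\lambda)\,\mathcal{U}(K),
\]
where $(a,b)$ is a diameter. From simulations on the square with the $\ell_1$-norm, they conjectured that in every dimension some $\P^\lambda$ is optimal up to $\epsilon N^{-1/2}$ for large $N$, with $\lambda\to0$ as $\alpha\downarrow0$ and $\lambda\to1$ as $\alpha\uparrow1$ \cite[Conjecture 4.1]{CTW}.

We show that a transition from the uniform law to the coin does occur, but only at levels for which the two terms in \eqref{eq:sum} are comparable. Say that levels $\alpha_N\in(0,1)$ have \emph{order} $t\in[0,\infty)$ if
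\[
\liminf_{N\to\infty}\alpha_N>0\qquad\text{and}\qquad \frac1{s_N}\log\frac1{1-\alpha_N}\to t .
\]
A fixed level has order $0$. In the plane, $1-N^{-t}$ has order $t$ for $t>0$. For a continuous function $H$ on $\B$ define
\begin{align*}
J_H(\P,f)&:=\int_K\rho^{1-1/d}H(\nabla f)\,dx,\\
\Psi_H(\P,t)&:=\sup_{f\in\Lip_1}\Big\{\sqrt{2t\Var_\P f}+J_H(\P,f)\Big\}.
\end{align*}

\begin{Theorem}\label{thm:fixed}
There is a continuous, concave and even function $L$ on $\B$, depending only on the norm, positive in the interior and zero on $\partial\B$, such that
\[
\lim_{N\to\infty}\frac{q_N(\P,\alpha_N)}{r_N}=\Psi_L(\P,t)
\]
for every $\P\in\mathfrak{P}(K)$ and all levels $\alpha_N$ of order $t$. If $d=2$, then $L$ is the concave solution of
\begin{equation}\label{eq:MA}
L^2\det\nabla^2L=(4\pi)^{-2}\ \text{ in the interior of }\B,\qquad L=0\ \text{ on }\partial\B.
\end{equation}
\end{Theorem}

The two terms in $\Psi_L$ compete. A steep function has a large variance, but it has little slope left with which to follow the individual sample points.

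\begin{Rem}
Suppose that $\P$ is not a Dirac mass. Then $\Psi_L(\P,t)$ is a convex, non-decreasing and unbounded function of $\sqrt t$. Hence each $x>\Psi_L(\P,0)$ equals $\Psi_L(\P,t)$ for exactly one $t=I(x)$, and Theorem \ref{thm:fixed} gives the moderate deviations at the scale of the mean:
\[
\P^\otimes\big(\W(\hat{\P}_N,\P)>xr_N\big)=\exp\big(-(I(x)+o(1))s_N\big).
\]

For fixed $\alpha\in(0,1)$ the theorem gives $q_N(\P^\lambda,\alpha)/r_N\to(1-\lambda)^{1-1/d}L(0)|K|^{1/d}$. Since $r_N\gg N^{-1/2}$, no $\lambda>0$ is optimal up to $\epsilon N^{-1/2}$. The conjecture of \cite{CTW} therefore fails as stated for every $d\ge2$.
\end{Rem}

In the worst case $\P$ may depend on $N$, and its structure at small scales changes the function $L$. Call $(\P_N)$ \emph{asymptotically least favourable} if $q_N(\P_N,\alpha_N)=\sup_\P q_N(\P,\alpha_N)-o(r_N)$.

\begin{Theorem}\label{thm:worst}
Let $d\ge3$. There is a continuous function $L^*\ge L$ on $\B$, depending only on the norm and zero on $\partial\B$, such that for all levels of order $t$
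\[
\lim_{N\to\infty}\ \sup_{\P\in\mathfrak{P}(K)}\frac{q_N(\P,\alpha_N)}{r_N}=\max_{\P\in\mathfrak{P}(K)}\Psi_{L^*}(\P,t)=:\Psi^*(t).
\]
The set $\mathfrak{M}(t)$ of maximisers consists exactly of the weak cluster points of asymptotically least favourable sequences. If $d=2$, every sequence of sample sizes has a subsequence along which the same holds, with $L^*$ possibly depending on the subsequence.
\end{Theorem}

The shape of the maximisers depends on one geometric property. Call $K$ \emph{rigid} if
\[
\|x-a\|+\|b-x\|=D\quad\text{for every diameter $(a,b)$ and every }x\in K.
\]
The cube with the $\ell_1$-norm is rigid. No body is rigid for a strictly convex norm.

\begin{Theorem}\label{thm:shape}
Let $d\ge2$ and let $\Psi^*$ and $\mathfrak{M}$ be as in Theorem \ref{thm:worst}.
\begin{enumerate}[(a)]
\item $\mathfrak{M}(0)=\{\mathcal{U}(K)\}$.
\item As $t\to\infty$ we have $\Psi^*(t)-D\sqrt{t/2}\to0$. Every cluster point of measures $\P_t\in\mathfrak{M}(t)$ has the form $(\mu_0+\mu_1)/2$ with $\mu_0,\mu_1\in\mathfrak{P}(K)$, where every pair in $\operatorname{supp}\mu_0\times\operatorname{supp}\mu_1$ is a diameter.
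\item If $K$ is rigid, there is $t_0$, depending only on $K$ and the norm, such that for $t\ge t_0$ we have $\Psi^*(t)=D\sqrt{t/2}$ and $\mathfrak{M}(t)$ is the set of fair coins on diameters. If $K$ is not rigid, then $\Psi^*(t)>D\sqrt{t/2}$ and $\mathfrak{M}(t)$ contains no singular measure, for every $t$.
\end{enumerate}
\end{Theorem}

By (b), the first term of \eqref{eq:sum} disappears from the optimal radius as the level rises. On the $\ell_1$-cube this has a non-asymptotic form: we prove in Theorem \ref{thm:DKW} that
\[
\P^\otimes\big(\W(\hat{\P}_N,\P)\ge x\big)\le e^{-2Nx^2/d^2}\qquad\text{for all }\P,\ N\ge2\text{ and }x\ge C_dr_N .
\]

The functions $L$ and $L^*$ are constructed in Section \ref{sec:cell} from a matching problem with prescribed mean slope. The plane needs a separate argument, given in Section \ref{sec:plane}, which turns this problem into one of stochastic control. Section \ref{sec:proof} separates the macroscopic deviation from the microscopic matching and proves Theorems \ref{thm:fixed} and \ref{thm:worst}. Theorem \ref{thm:shape} is proved in Section \ref{sec:shape}. Section \ref{sec:applications} contains the finite-sample inequality and the resulting confidence regions.

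\section{Matching with a prescribed slope}\label{sec:cell}

From now on $c,C>0$ denote constants that depend only on $K$ and the norm. We write $|x|$ for the Euclidean norm, $|\mu|$ for total variation, $\langle u,\mu\rangle=\int u\,d\mu$ and $Q_0=[0,1]^d$. For real $n\ge2$ let $\varphi(n):=nr_n=\sqrt{ns_n}$, so that $\varphi(pN)/\varphi(N)\to p^{1-1/d}$ for $p>0$.

For a finite measure $\mu$, let $S_\mu$ be a Poisson process of intensity $\mu$ minus $\mu$. Then $\E|S_\mu|\le2|\mu|$. Drawing a Poisson number of samples gives a coupling with
\begin{equation}\label{eq:poisson}
\E\big|S_{N\P}-N(\hat{\P}_N-\P)\big|\le\sqrt N=o(\varphi(N)).
\end{equation}

Part (a) of the next lemma is the Fourier argument of Bobkov and Ledoux \cite{BL}, which builds on \cite{AST}. Part (b) is an anisotropic variant.

\begin{Lem}\label{lem:fourier}
Let $\mu$ be a finite measure on $Q_0$ and let $n\ge2$.
\begin{enumerate}[(a)]
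\item There is a random variable $Y$ with $\E Y^2\le Cs_n|\mu|$ such that every Lipschitz function $u$ on $Q_0$ satisfies
\[
|\langle u,S_\mu\rangle|\le C\Lip(u)\,n^{-1/d}|S_\mu|+\|u\|_{H^1}Y,
\]
where $\|u\|_{H^1}^2=\int_{Q_0}(u^2+|\nabla u|^2)$.
\item Let $|\mu|\le n$, $A>0$, $\kappa\in(0,1]$ and $|e|=1$. Then
\[
\E\sup_u\langle u,S_\mu\rangle\le\big(C(A\kappa^{1/3})^{1/d}+o(1)\big)\varphi(n),
\]
where $u$ runs over the $2$-Lipschitz functions that vanish on $\partial Q_0$ and satisfy $\int|\nabla u|^2\le A$ and $\int|\partial_eu|^2\le\kappa A$. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $e$ and $\mu$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $u$ be periodic. Multiplying its Fourier coefficients by $e^{-|k|^2/R^2}$ is a Gaussian convolution, which changes $u$ by at most $C\Lip(u)/R$. For any weights $w_k>0$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:CS}
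|\langle u,S_\mu\rangle|\le \frac{C\Lip(u)}{R}|S_\mu|+\Big(\sum_kw_k|\hat u(k)|^2\Big)^{1/2}\Big(\sum_k\frac{e^{-2|k|^2/R^2}}{w_k}|\hat S_\mu(k)|^2\Big)^{1/2},
\end{equation}
and $\E|\hat S_\mu(k)|^2=|\mu|$. For (a), shrink the cube by a factor two, make $u$ periodic by reflection, and take $R=n^{1/d}$ and $w_k=1+|k|^2$.

For (b) take $w_0=A$ and $w_k=|k|^2+(k\cdot e)^2/\kappa$ for $k\neq 0$, so that $\sum w_k|\hat u(k)|^2\le CA$. If $|k\cdot e|\ge\kappa^{1/3}|k|$, then $w_k\ge\kappa^{-1/3}|k|^2$. The number of other lattice points with $2^j\le|k|<2^{j+1}$ is at most $C(\kappa^{1/3}+2^{-j})2^{jd}$. With $R=Tn^{1/d}$ it follows that
\[
\sum_k w_k^{-1}e^{-2|k|^2/R^2}\le\big(C\kappa^{1/3}T^{d-2}+o(1)\big)s_n.
\]
Now choose $T=(A\kappa^{1/3})^{-1/d}$ in \eqref{eq:CS}.
\end{proof}

As in stochastic homogenisation \cite{DM}, we use a cell problem with affine boundary values. For $\xi\in\B$, let $\mathcal{A}(\xi)$ be the set of Lipschitz functions $u$ on $Q_0$ with $u=0$ on $\partial Q_0$ and $\xi+\nabla u\in\B$ almost everywhere. Define
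\[
\D(\xi,\mu):=\E\sup_{u\in\mathcal{A}(\xi)}\langle u,S_\mu\rangle,\qquad
\D^*(\xi,n):=\sup_{|\mu|\le n}\D(\xi,\mu).
\]
For $u\in\mathcal{A}(\xi)$ and $|e|=1$, the derivative $\partial_eu$ is bounded, has integral zero and is at most $\|e\|-\xi\cdot e$. Hence
\begin{equation}\label{eq:onesided}
\int_{Q_0}|\partial_eu|^2\le C\int_{Q_0}(\partial_eu)^+\le C(\|e\|-\xi\cdot e).
\end{equation}

\begin{Lem}\label{lem:cell}
The cell problem has the following properties.
\begin{enumerate}[(a)]
\item $\D(\xi,\mu)\le\D(\xi,\mu+\nu)\le\D(\xi,\mu)+\D(\xi,\nu)$.
\item Divide $Q_0$ into $k^d$ equal cubes and let $\mu'$ carry a rescaled copy of $\mu$ in each. Then $\D(\xi,\mu')\ge k^{d-1}\D(\xi,\mu)$.
\item The functions $\D(\cdot,\mu)/\varphi(n)$ with $|\mu|\le n$ are concave, take values in $[0,C]$ and vanish on $\partial\B$. They are asymptotically equicontinuous on $\B$ as $n\to\infty$.
\end{enumerate}
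\end{Lem}

\begin{proof}
For (a), write $S_{\mu+\nu}$ as a sum of independent copies of $S_\mu$ and $S_\nu$, and use Jensen's inequality for the first bound. For (b), functions of $\mathcal{A}(\xi)$ can be rescaled by $u\mapsto k^{-1}u(k\,\cdot)$ and glued along the faces, where they vanish.

In (c), concavity holds because the constraint is jointly convex in $(\xi,u)$. The upper bound follows from Lemma \ref{lem:fourier}(a). If $\|\xi\|_*\ge1-\kappa$, there is a unit vector $e$ for which the right-hand side of \eqref{eq:onesided} is at most $C\kappa$. For $\kappa=0$ this forces $u=0$. For $\kappa>0$, Lemma \ref{lem:fourier}(b) gives $\D(\xi,\mu)/\varphi(n)\le C\kappa^{1/(3d)}+o(1)$. On $\{\|\xi\|_*\le1-\kappa\}$, bounded concave functions on $\B$ have a common Lipschitz constant.
\end{proof}

For $p>0$ put $\ell_{N,p}(\xi):=\D^*(\xi,pN)/(p^{1-1/d}\varphi(N))$.

\begin{Prop}\label{prop:L}
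The limit $L(\xi):=\lim_{n\to\infty}\D(\xi,n\,dx)/\varphi(n)$ exists. It is continuous, concave and even, positive in the interior of $\B$ and zero on $\partial\B$. There is also a continuous function $L^*$ with $L\le L^*\le C$, zero on $\partial\B$, such that
\begin{equation}\label{eq:Lstar}
L^*(\xi)\le\liminf_{N\to\infty}\ell_{N,p}(\xi)\le\limsup_{N\to\infty}\ell_{N,p}(\xi)\le L^*(\xi)+\epsilon(p),
\end{equation}
where $\epsilon(p)$ is bounded and tends to zero as $p\downarrow0$. If $d=2$, then \eqref{eq:Lstar} is asserted along a subsequence of any given sequence of sample sizes.
\end{Prop}

\begin{proof}
Let $d\ge3$. For $n'\ge n$ and $k=\lfloor(n'/n)^{1/d}\rfloor$, Lemma \ref{lem:cell}(a),(b) gives $\D(\xi,n'dx)\ge k^{d-1}\D(\xi,n\,dx)$, and likewise for $\D^*$. Since $\varphi(k^dn)=k^{d-1}\varphi(n)$, both $\D(\xi,n\,dx)/\varphi(n)$ and $\D^*(\xi,n)/\varphi(n)$ converge to their suprema over $n$. These are $L(\xi)$ and $L^*(\xi)$. They are positive for interior $\xi$, because $\mathcal{A}(\xi)$ then contains a small bump and its negative.

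Let $d=2$. Existence and positivity of $L$ are proved in Proposition \ref{prop:plane} below. By Lemma \ref{lem:cell}(c) we can pass to a subsequence along which $\ell_{N,4^{-j}}$ converges uniformly to some $L^*_j$, for every $j$. For $p'\le p$, the tiling argument gives
\begin{equation}\label{eq:tile}
\ell_{N,p}\ge\big\lfloor\sqrt{p/p'}\big\rfloor\sqrt{p'/p}\ \ell_{N,p'}.
\end{equation}
Thus the equicontinuous functions $L_j^*$ decrease uniformly to a limit $L^*\ge L$. Taking $p'=4^{-j}\to0$ in \eqref{eq:tile} gives the lower bound in \eqref{eq:Lstar}. Taking $p=4^{-j}$ and $p'\to0$, and then $j\to\infty$, gives the upper bound.

Reflection in the centre of $Q_0$ shows that $L$ is even. The remaining properties follow from Lemma \ref{lem:cell}(c).
\end{proof}

\section{Brownian approximation in the plane}\label{sec:plane}

In this section $d=2$. All scales between $1$ and $n^{-1/2}$ now contribute equally, and we treat the logarithm of the scale as time. Building test functions scale by scale goes back to \cite{AKT}. The existence of the Euclidean matching constant is due to \cite{AGGT}. We need the whole function $L$ for an arbitrary norm, and derive it directly from the following result.

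\begin{Lem}[Cheng and Yau \cite{CY}; see also Le \cite{Le}]\label{lem:CY}
On a bounded convex domain in $\R^2$ there is a unique concave function $v$, smooth and positive in the interior and continuous on the closure, such that $\det\nabla^2v=v^{-2}$ and $v=0$ on the boundary.
\end{Lem}

We apply this to the interior of $\B$. Our aim is the next proposition, which gives \eqref{eq:MA}.

\begin{Prop}\label{prop:plane}
For every $\xi\in\B$ we have $\D(\xi,n\,dx)/\varphi(n)\to v(\xi)/\sqrt{4\pi}$.
\end{Prop}

Both sides vanish on $\partial\B$, so we fix an interior point $\xi$. Let $B$ be Gaussian white noise on $[0,1]\times[0,\pi)$ with intensity $ds\,d\theta/\pi$, and let $(\mathcal{F}_s)$ be its filtration in the first variable. Write $e_\theta=(\cos\theta,\sin\theta)$ and let $\perp$ denote rotation by a right angle. Set
\[
\mathcal{G}:=\Big\{\iint m(s,\theta)e_\theta\,dB \ \Big|\ m\text{ real, predictable, square integrable}\Big\}
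\]
and $Z:=\iint e_\theta\,dB$. By martingale representation, with the integrand split along $e_\theta$ and $e_\theta^\perp$, the space $L^2(\mathcal{F}_1;\R^2)$ is the orthogonal sum of the constants, $\mathcal{G}$ and $\{G^\perp\ |\ G\in\mathcal{G}\}$.

\begin{Lem}\label{lem:control}
We have
\begin{align*}
v(\xi)&=\sup\big\{\E[G\cdot Z]\ \big|\ G\in\mathcal{G},\ \xi+G\in\B\text{ a.s.}\big\}\\
&=\inf\big\{\E\|Z+z+G^\perp\|-\xi\cdot z\ \big|\ G\in\mathcal{G},\ z\in\R^2\big\}.
\end{align*}
\end{Lem}

\begin{proof}
Consider $\E[(Y-\xi)\cdot(Z+z+G^\perp)]$, where $Y$ runs over the weakly compact convex set of $\B$-valued random variables. Its infimum over $(z,G)$ is $-\infty$ unless $Y-\xi\in\mathcal{G}$. The minimax theorem thus shows that the supremum and infimum in the statement agree.

Let $G$ be feasible for the supremum, with integrand $m$. Then $\E[G\cdot Z]=\E\iint m\,ds\,d\theta/\pi$, and $Y_s=\xi+\E[G|\mathcal{F}_s]$ is a continuous martingale in $\B$. After it hits $\partial\B$, its component along a supporting normal $\nu$ stays constant. Since $\nu\cdot e_\theta\ne0$ for almost every $\theta$, we have $m=0$ from then on.

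Put $V(s,y)=\sqrt{1-s}\,v(y)$ and $V_{\theta}=e_\theta\cdot\nabla^2V e_\theta<0$. For a positive definite matrix $M$ we have $\int_0^\pi(e_\theta\cdot Me_\theta)^{-1}d\theta/\pi=(\det M)^{-1/2}$. Therefore
\[
\int_0^\pi\Big(m+\frac{m^2}2V_\theta\Big)\frac{d\theta}\pi\le\int_0^\pi\frac{1}{2|V_\theta|}\frac{d\theta}\pi=\frac{v}{2\sqrt{1-s}}=-\partial_sV,
\]
with equality for $m=1/|V_\theta|$. Let $\tau_j=\inf\{s\ |\ v(Y_s)\le1/j\}\wedge(1-1/j)$. It\^o's formula gives
\[
\E\int_0^{\tau_j}\!\!\int_0^\pi m\,\frac{d\theta}\pi\,ds\le v(\xi)-\E V(\tau_j,Y_{\tau_j}),
\]
and the last expectation tends to zero as $j\to\infty$. So the supremum is at most $v(\xi)$. Conversely, the feedback $m=1/|V_\theta(s,Y_s)|$ has locally Lipschitz coefficients. Stopped at $\tau_j$, it defines a feasible $G$ for which equality holds in the last display.
\end{proof}

We next reproduce $\mathcal{G}$ by gradients on the torus. Let $S=S_{n\,dx}$. For a rectangle $A=(a,b]\times I\subset[0,1]\times[0,\pi)$ put $Z_A=\iint_Ae_\theta\,dB$ and
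\[
\phi_{n,A}(x):=\frac{\sqrt{4\pi}}{\varphi(n)}\sum_{k\in\Lambda_n(A)}\frac{\hat S(k)}{4\pi^2|k|^2}e^{2\pi ik\cdot x}.
\]
Here $\Lambda_n(A)$ is the set of $k\in\mathbb{Z}^2$ with $n^{a/2}<|k|\le n^{b/2}$ whose argument modulo $\pi$ lies in $I$. Write $\phi_n$ for the field of the full rectangle $(0,1]\times[0,\pi)$. The sum over $k$ of $(e^{-|k|^2/n}-\mathbf{1}_{\{1<|k|\le\sqrt n\}})^2/(1+|k|^2)$ is bounded in $n$. The argument for \eqref{eq:CS} hence gives
\begin{equation}\label{eq:flux}
\sqrt{4\pi}\,\frac{\D(\xi,n\,dx)}{\varphi(n)}=\E\sup_{u\in\mathcal{A}(\xi)}\int_{Q_0}\nabla u\cdot\nabla\phi_n+o(1).
\end{equation}

Call $G$ \emph{elementary} if it is a finite sum of terms $p(Z_{A_1},\dots,Z_{A_j})Z_A$ of the following kind: $p$ is smooth and bounded with bounded gradient, $A=(a,b]\times I$, and all $A_i$ lie in $(0,a']\times[0,\pi)$ for some $a'<a$. We allow $j=0$. The variables $Z_{A_i}$ of this form generate $\mathcal{F}_a$ up to null sets, so elementary variables are dense in $\mathcal{G}$.

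\begin{Lem}\label{lem:approx}
For elementary $G$ there are random smooth periodic functions $w_n$ such that $\E\int_{Q_0} w_n^2\to0$ and
\[
\E\int_{Q_0}F(\nabla w_n,\nabla\phi_n)\to\E F(G,Z)
\]
for every continuous $F$ of at most quadratic growth.
\end{Lem}

\begin{proof}
Let $w_n$ be the corresponding sum of the terms $p(\nabla\phi_{n,A_1},\dots,\nabla\phi_{n,A_j})\phi_{n,A}$. All fields are stationary, so it is enough to consider them at $x=0$. Their components there have the form $\langle\psi,S\rangle$, with variance $\sigma^2=n\int\psi^2$ and fourth moment at most $3\sigma^4+\sigma^2\|\psi\|_\infty^2$.

For $\nabla\phi_{n,A}$ we have $\|\psi\|_\infty\le C/\sqrt{\log n}$, and
\[
\E[\nabla\phi_{n,A}\otimes\nabla\phi_{n,A'}]=\frac1{\pi\log n}\sum_{k\in\Lambda_n(A)\cap\Lambda_n(A')}\frac{k\otimes k}{|k|^4}\to\iint_{A\cap A'}e_\theta\otimes e_\theta\,\frac{ds\,d\theta}{\pi}.
\]
The higher cumulants tend to zero. So the vectors $\nabla\phi_{n,A}$ converge jointly in law to the $Z_A$, with bounded fourth moments.

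For $\nabla^2\phi_{n,A_i}$ both $\sigma$ and $\|\psi\|_\infty$ are $O(n^{a'/2})$. For $\phi_{n,A}$ both are $o(n^{-a/2})$. Thus $w_n\to0$ in $L^2$, and the terms of $\nabla w_n$ in which $p$ is differentiated have $L^2$-norm $O(n^{(a'-a)/2})$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plane}]
\emph{Upper bound.} Take $G$ elementary and $z\in\R^2$. The periodic field $z+(\nabla w_n)^\perp$ is divergence free. For $u\in\mathcal{A}(\xi)$ and $j_n=\nabla\phi_n+z+(\nabla w_n)^\perp$ we therefore have
\[
\int_{Q_0}\nabla u\cdot\nabla\phi_n=\int_{Q_0}(\xi+\nabla u)\cdot j_n-\xi\cdot z\le\int_{Q_0}\|j_n\|-\xi\cdot z.
\]
By Lemmas \ref{lem:approx} and \ref{lem:control}, the upper limit of \eqref{eq:flux} is at most $v(\xi)$.

\emph{Lower bound.} Let $G_0\in\mathcal{G}$ satisfy $\xi+G_0\in\B$. Take $G$ elementary with $\E|G-G_0|^2\le\epsilon$. Put $f(x)=\xi\cdot x+w_n(x)$ and $h=(\|\nabla f\|_*-1)^+$, so that $\lim_n\E\int_{Q_0} h^2\le C\epsilon$. We correct $f$ by a scalar version of M\"uller's truncation \cite{Mu}, a tool also used in \cite{AGGT}.

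Let $\eta\in(0,1/2)$ and let $Mh$ be the centred maximal function of $h$ over balls of the norm. Take $x,y$ with $Mh(x),Mh(y)\le\eta^3$, and let $z$ be uniform in the ball of radius $\eta\|x-y\|$ about $(x+y)/2$. Then
\[
|f(x)-f(z)|\le\Big(\frac12+\eta\Big)\|x-y\|\Big(1+\int_0^1h(x+s(z-x))\,ds\Big),
\]
and the last integral has mean at most $\eta^{-2}Mh(x)\le\eta$. The same holds for $y$. Hence $f$ is $(1+4\eta)$-Lipschitz on $\{Mh\le\eta^3\}$.

Extend $f$ from this set with the same constant, subtract $\xi\cdot x$, and truncate the result at $\pm\kappa\operatorname{dist}(x,\partial Q_0)$, where $\kappa=1-\|\xi\|_*$ and the distance is taken in $\|\cdot\|$. This gives a function $\tilde w_n$ vanishing on $\partial Q_0$ such that $\xi\cdot x+\tilde w_n$ is $(1+4\eta)$-Lipschitz. By convexity,
\[
\frac{\kappa}{\kappa+4\eta}\,\tilde w_n\in\mathcal{A}(\xi).
\]
By the maximal inequality and $\E\int w_n^2\to0$, the set $\{\tilde w_n\ne w_n\}$ has expected area at most $C\epsilon\eta^{-6}+o(1)$. On this set $|\nabla\tilde w_n-\nabla w_n|\le C(1+h)$, and outside it the gradients agree almost everywhere. By the Cauchy--Schwarz inequality and Lemma \ref{lem:approx}, the lower limit of \eqref{eq:flux} is at least
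\[
\frac{\kappa}{\kappa+4\eta}\big(\E[G_0\cdot Z]-C\sqrt\epsilon\,\eta^{-3}\big).
\]
Let $\epsilon\to0$, then $\eta\to0$, and apply Lemma \ref{lem:control}.
\end{proof}

\section{Proof of Theorems \ref{thm:fixed} and \ref{thm:worst}}\label{sec:proof}

We cover $\Lip_1$ by small balls in the uniform norm. On each ball, the deviation is carried by the centre, and the remainder is close to its mean by the following inequality. Here $\osc f=\max_Kf-\min_Kf$.

\begin{Lem}[McDiarmid \cite{McD}]\label{lem:McD}
Let $Y=\sup_f\Delta_Nf$, where $f$ runs over a class of continuous functions with $\osc f\le\delta$. For $\theta\in\R$ and $y\ge0$,
\[
\E e^{\theta N(Y-\E Y)}\le e^{N\theta^2\delta^2/8},\qquad \P^\otimes\big(\pm(Y-\E Y)\ge y\big)\le e^{-2Ny^2/\delta^2}.
\]
\end{Lem}

In this section the $N$-th sample is drawn from $\P_N\in\mathfrak{P}(K)$, and $\Delta_N$ is centred at $\P_N$. If $d=2$, statements about $L^*$ refer to the subsequence of Proposition \ref{prop:L}. For $f\in\Lip_1$ define
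\[
\mathcal{N}(f,\delta):=\Big\{g\in\Lip_1\ \Big|\ \max_K|g-f|\le\delta\Big\},\qquad
\mathcal{E}_N(f,\delta):=\frac1{r_N}\E\sup_{g\in\mathcal{N}(f,\delta)}\Delta_Ng.
\]

\begin{Lem}\label{lem:reduction}
Let $\P_N\Rightarrow\P$ and let $\alpha_N$ have order $t$. Given $f_1,\dots,f_m\in\Lip_1$ and $\delta_1,\dots,\delta_m\in(0,\delta]$, put
\[
M_N=\max_j\big\{\sqrt{2t\Var_\P f_j}+\mathcal{E}_N(f_j,\delta_j)\big\}.
\]
Then $q_N(\P_N,\alpha_N)/r_N\ge M_N-\delta\sqrt{2t+2}-o(1)$. If the sets $\mathcal{N}(f_j,\delta_j)$ cover $\Lip_1$ up to additive constants, then also $q_N(\P_N,\alpha_N)/r_N\le M_N+\delta\sqrt{2t+2}+o(1)$.
\end{Lem}

\begin{proof}
The supremum of $\Delta_N$ over $\mathcal{N}(f_j,\delta_j)$ equals $\Delta_Nf_j+Y_j$, where $Y_j=\sup_g\Delta_N(g-f_j)$. By Lemma \ref{lem:McD},
\[
|Y_j/r_N-\mathcal{E}_N(f_j,\delta_j)|\le\delta\sqrt{2t+2}\quad\text{for all }j,
\]
except on an event of probability at most $2me^{-(t+1)s_N}=o(1-\alpha_N)$.

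Let $\sigma_j^2=\Var_\P f_j$. A Taylor expansion gives $s_N^{-1}\log\E e^{\theta Nr_N\Delta_Nf_j}\to\theta^2\sigma_j^2/2$. By the G\"artner--Ellis theorem, for $y>0$,
\[
s_N^{-1}\log\P_N^\otimes(\Delta_Nf_j>yr_N)\to-y^2/(2\sigma_j^2),
\]
where the limit is $-\infty$ if $\sigma_j=0$. For $y>\sigma_j\sqrt{2t}$ this probability is thus $o(1-\alpha_N)$, and a union bound gives the upper estimate. For $0<y<\sigma_j\sqrt{2t}$ it is of larger order than $1-\alpha_N$. For $y<0$ it tends to one, whereas $\limsup(1-\alpha_N)<1$. These two facts give the lower estimate.
\end{proof}

\begin{Prop}\label{prop:local}
Let $\P\in\mathfrak{P}(K)$ and $f\in\Lip_1$.
\begin{enumerate}[(a)]
\item If $\P_N\Rightarrow\P$, then $\lim_{\delta\downarrow0}\limsup_N\mathcal{E}_N(f,\delta)\le J_{L^*}(\P,f)$.
\item There are $\P_N\Rightarrow\P$ such that $\liminf_N\mathcal{E}_N(f,\delta)\ge J_{L^*}(\P,f)$ for every $\delta>0$.
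\end{enumerate}
For the constant sequence $\P_N=\P$, both inequalities hold with $L$ in place of $L^*$.
\end{Prop}

\begin{proof}
By \eqref{eq:poisson} we may replace $N\Delta_N$ by $S=S_{N\P_N}$. Take a grid of half-open cubes of side $h$, and consider those that meet $K$. For such a cube $Q$, let $\xi_Q\in\B$ be the average of $\nabla f$ over $Q$, and put
\[
p_Q=\P(\bar Q)+h^{d+1},\qquad e_Q=\big|\P-h^{-d}\P(Q)\,dx\big|(Q).
\]
By Lebesgue's differentiation theorem, for almost every $x\in K$ the cube containing $x$ satisfies
\[
\xi_Q\to\nabla f(x),\qquad h^{-d}p_Q\to\rho(x),\qquad h^{-d}\P(Q)\to\rho(x),\qquad h^{-d}e_Q\to0
\]
as $h\to0$. The last three step functions are bounded in $L^1$, so their powers of order $1-1/d$ are uniformly integrable. Consequently
\begin{equation}\label{eq:riemann}
\sum_Qh\,e_Q^{1-1/d}\to0,\qquad \sum_Qh\,p_Q^{1-1/d}H_Q\to\int_K\rho^{1-1/d}H\,dx,
\end{equation}
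whenever the step functions $(H_Q)$ are uniformly bounded and converge to $H$ almost everywhere on $K$. The same holds with $\P(Q)$ in place of $p_Q$.

\emph{Upper bounds.} Fix $\eta\in(0,1)$ and take $\delta=\eta^2h$. Let $Q'$ be the cube concentric with $Q$ of side $(1+\eta)h$. Let $f_Q$ be the affine function of slope $\xi_Q$ that agrees with $f$ at the centre. Call $Q$ \emph{good} if $Q'\subset K$ and $|f-f_Q|\le\eta^2h$ on $Q'$. By Rademacher's theorem, almost every point of $K$ lies in a good cube for all small $h$.

Let $Q$ be good. Choose $\chi:Q'\to[0,1]$ equal to one on $Q$ and zero on $\partial Q'$, with Lipschitz constant $C/(\eta h)$. For $g\in\mathcal{N}(f,\delta)$, the gradient of $f_Q+\chi(g-f_Q)$ is
\[
\chi\nabla g+(1-\chi)\xi_Q+(g-f_Q)\nabla\chi,
\]
whose dual norm is at most $\gamma:=1+C\eta$. After rescaling $Q'$ to $Q_0$, the function $\chi(g-f_Q)/\gamma$ thus belongs to $\mathcal{A}(\xi_Q/\gamma)$. As $\int_Qf_Q\,dS$ has mean zero,
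\[
\E\sup_{g\in\mathcal{N}(f,\delta)}\int_Qg\,dS\le\gamma(1+\eta)h\,\D(\xi_Q/\gamma,\mu_Q),
\]
where $\mu_Q$ is the image of $N\P_N|_Q$. For large $N$ we have $\P_N(Q)\le p_Q$, and \eqref{eq:Lstar} gives
\[
\limsup_N\frac{\D(\xi_Q/\gamma,\mu_Q)}{\varphi(N)}\le p_Q^{1-1/d}\big(L^*(\xi_Q/\gamma)+\epsilon(p_Q)\big).
\]
If $\P_N=\P$, then $\P|_Q$ is at most $h^{-d}\P(Q)\,dx|_{Q'}$ plus a measure of mass $e_Q$. By Lemma \ref{lem:cell}, the last bound can then be replaced by
\[
(1+\eta)^{d-1}\P(Q)^{1-1/d}L(\xi_Q/\gamma)+Ce_Q^{1-1/d}.
\]
On any other cube, $g-f$ is $2$-Lipschitz and bounded by $Ch$. By Lemma \ref{lem:fourier}(a), such a cube contributes at most $Ch\,\varphi(p_QN)$.

We sum over the cubes, divide by $\varphi(N)$ and let $N\to\infty$. We then let $h\to0$, using \eqref{eq:riemann}, and finally $\eta\to0$, using the continuity of $L$ and $L^*$. This proves both upper bounds.

\emph{Lower bounds.} Fix $\delta>0$. By mollification and the continuity of $L$ and $L^*$, it suffices to prove the estimates below for $f\in C^1$. We use only the cubes with $\bar Q\subset K$. Let $u$ agree on each of them with a rescaled element of $\mathcal{A}(\xi_Q)$ and vanish elsewhere. Then $|u|\le Ch$, and $f+u$ is $\gamma_h$-Lipschitz for constants $\gamma_h\to1$. Hence $(f+u)/\gamma_h\in\mathcal{N}(f,\delta)$ for small $h$, and
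\[
\E\sup_{g\in\mathcal{N}(f,\delta)}\langle g,S\rangle\ge\gamma_h^{-1}\sum_Qh\,\D(\xi_Q,\mu_Q),
\]
where $\mu_Q$ is now the image of $N\P_N|_Q$ under the rescaling of $Q$ to $Q_0$.

If $\P_N=\P$, Lemma \ref{lem:cell} gives
\[
\liminf_N\frac{\D(\xi_Q,\mu_Q)}{\varphi(N)}\ge\P(Q)^{1-1/d}L(\xi_Q)-Ce_Q^{1-1/d},
\]
and the claim follows from \eqref{eq:riemann}.

For (b), define $\P_N$ by replacing each $\P|_Q$ by a measure on $\bar Q$ of the same mass for which $\D^*(\xi_Q,N\P(Q))$ is attained up to $1$. Mass on the faces does not affect $\D$. Then $\W(\P_N,\P)\le Ch$. By \eqref{eq:Lstar} and \eqref{eq:riemann}, $\liminf_N\mathcal{E}_N(f,\delta)\ge J_{L^*}(\P,f)-\delta$ for small $h$. Since $\mathcal{E}_N(f,\delta)$ increases with $\delta$, it remains to let $\delta$ and $h$ tend to zero slowly with $N$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:fixed} and \ref{thm:worst}]
Let $\P_N\Rightarrow\P$ and $\delta>0$. By Proposition \ref{prop:local}(a), each $f$ has a radius $\delta_f\le\delta$ with $\limsup_N\mathcal{E}_N(f,\delta_f)\le J_{L^*}(\P,f)+\delta$. By the Arzel\`a--Ascoli theorem, finitely many of the sets $\mathcal{N}(f,\delta_f)$ cover $\Lip_1$ up to constants. Applying Lemma \ref{lem:reduction} and letting $\delta\to0$ gives
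\begin{equation}\label{eq:limsup}
\limsup_N q_N(\P_N,\alpha_N)/r_N\le\Psi_{L^*}(\P,t).
\end{equation}
Conversely, for each $f$, Proposition \ref{prop:local}(b) and Lemma \ref{lem:reduction} provide $\P_N\Rightarrow\P$ with
\[
\liminf_Nq_N(\P_N,\alpha_N)/r_N\ge\sqrt{2t\Var_\P f}+J_{L^*}(\P,f).
\]
For the constant sequence both inequalities hold with $L$. Together with Propositions \ref{prop:L} and \ref{prop:plane}, this proves Theorem \ref{thm:fixed}.

A diagonal argument over $f$ shows that every $\P$ is the limit of a sequence with $q_N(\P_N,\alpha_N)/r_N\to\Psi_{L^*}(\P,t)$. Hence
\[
\liminf_N\ \sup_\P q_N(\P,\alpha_N)/r_N\ge\sup_\P\Psi_{L^*}(\P,t).
\]
Now take an asymptotically least favourable sequence. The set $\mathfrak{P}(K)$ is compact, and \eqref{eq:limsup} applies along every convergent subsequence. This gives the reverse inequality and shows that every cluster point is a maximiser. Finally, if $\P$ is a maximiser, the sequence constructed above is asymptotically least favourable.
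\end{proof}

\section{Proof of Theorem \ref{thm:shape}}\label{sec:shape}

We begin with the geometry of a rigid body. Given a diameter $(a,b)$, choose $\xi\in\B$ with $\xi\cdot(b-a)=D$ and set
\[
\Gamma:=\{z\ |\ \xi\cdot z=\|z\|\},\qquad \varrho(x):=\min\{\|x-a\|,\|x-b\|\}.
\]
The set $\Gamma$ is a closed convex cone. Rigidity gives $K-a\subset\Gamma$ and $b-K\subset\Gamma$. Writing $b-a=(b-x)+(x-a)$ with $x$ interior to $K$, we see that $b-a$ is interior to $\Gamma$. For $f\in\Lip_1$, the function $g(x)=\xi\cdot x-f(x)$ is non-decreasing in every direction of $\Gamma$. Therefore
\[
\delta(f):=\osc g=g(b)-g(a)=D-f(b)+f(a).
\]
We call $f$ \emph{centred} if $\max_Kf=-\min_Kf$.

\begin{Lem}\label{lem:rigid}
A rigid body has finitely many diameters. Moreover there is $\epsilon_0>0$ such that every centred $f\in\Lip_1$ with $\osc f\ge D-\epsilon_0$ has a diameter for which
\begin{equation}\label{eq:deficit}
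\delta(f)\le2(D-\osc f)\qquad\text{and}\qquad\frac{D^2}4-f^2\ge\frac D{18}\big(\delta(f)+\varrho\big)\ \text{ on }K.
\end{equation}
\end{Lem}

\begin{proof}
The pairs $(a',b')\in K^2$ with $b'-a'\in\Gamma$ form a neighbourhood of $(a,b)$. Applying $\xi$ shows that they satisfy
\[
\|a'-a\|+\|b'-a'\|+\|b-b'\|=D.
\]
So diameters are isolated, and by compactness there are finitely many. For small $\epsilon_0$, their neighbourhoods cover all pairs with $\|b'-a'\|\ge D-\epsilon_0$.

Let $f$ attain its minimum at $a'$ and its maximum at $b'$, and choose $(a,b)$ accordingly. Then $f(b)-f(a)\ge\osc f-(D-\|b'-a'\|)\ge2\osc f-D$, which is the first inequality. It implies $D/2-|f|\ge\delta(f)/4$. Next, $f(a)\le\delta(f)-D/2$, so that
\[
f(x)\le f(a)+\|x-a\|\le D/2+\delta(f)-\|x-b\|.
\]
With the symmetric bound for $-f$ we get $D/2-|f|\ge\varrho-\delta(f)$. Hence $\delta(f)+\varrho\le9(D/2-|f|)$, and the second inequality follows.
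\end{proof}

\begin{Lem}\label{lem:linear}
If $K$ is rigid, then $J_{L^*}(\P,f)\le C(D^2/4-\Var_\P f)$ for all $\P\in\mathfrak{P}(K)$ and $f\in\Lip_1$.
\end{Lem}

\begin{proof}
Since $J_{L^*}\le C$ and $\Var_\P f\le(\osc f)^2/4$, we may assume that $f$ is centred and $\osc f\ge D-\epsilon_0$. Take the diameter given by Lemma \ref{lem:rigid}.

Let $e$ be a Euclidean unit vector in the interior of $\Gamma$, at Euclidean distance $\beta(e)$ from $\partial\Gamma$. Suppose that $\xi-\zeta\in\B$ and $\zeta\ne0$. Then $\zeta\cdot z\ge0$ for $z\in\Gamma$, and so $\zeta\cdot e\ge\beta(e)|\zeta|$. For $u\in\mathcal{A}(\xi-\zeta)$, inequality \eqref{eq:onesided} gives $\int|\partial_eu|^2\le C\zeta\cdot e$. Applied to $d$ fixed linearly independent directions of $\Gamma$, it also gives $\int|\nabla u|^2\le C|\zeta|$. By Lemma \ref{lem:fourier}(b),
\[
L^*(\xi-\zeta)^d\le C|\zeta|^{2/3}(\zeta\cdot e)^{1/3}\le C\beta(e)^{-2/3}\,\zeta\cdot e .
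\]
The resulting bound also holds for $\zeta=0$. We use it at $x=a+re$ with $\zeta=\nabla g(x)$ and integrate in polar coordinates:
\[
\int_K\frac{L^*(\nabla f)^d}{|x-a|^{d-1}}\,dx\le C\delta(f)\int_{\{e\in\Gamma,\,|e|=1\}}\beta(e)^{-2/3}\,de\le C\delta(f).
\]
The last integral is finite because, by convexity of $\Gamma$, the set $\{\beta\le s\}$ has measure $O(s)$. The same estimate holds at $b$. With $\omega=\int\varrho\,d\P$, H\"older's inequality gives
\[
J_{L^*}(\P,f)\le\omega^{1-1/d}\Big(\int_K\frac{L^*(\nabla f)^d}{\varrho^{d-1}}\,dx\Big)^{1/d}\le C\big(\omega+\delta(f)\big).
\]
We conclude by integrating \eqref{eq:deficit} and using $\Var_\P f\le\int f^2d\P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
(a) An affine $f$ shows that $\Psi_{L^*}(\P,0)=\max L^*\cdot\int_K\rho^{1-1/d}$. By H\"older's inequality, $\mathcal{U}(K)$ is the only maximiser.

(b) We always have $\sqrt{2t\Var_\P f}\le D\sqrt{t/2}$, and a fair coin on a diameter attains this value. Hence $\Psi^*(t)\ge D\sqrt{t/2}$. Take $\P_t\in\mathfrak{M}(t)$ and centred functions $f_t$ that attain $\Psi^*(t)$ up to $1/t$. Since $J_{L^*}\le C$, we have $\Var_{\P_t}f_t\to D^2/4$. Any cluster point $(\P,f)$ thus satisfies $\Var_\P f=D^2/4$. This forces $f=\pm D/2$ with probability $1/2$ each, which gives the stated form of $\P$. In particular $\P$ is carried by $\partial K$. For an open neighbourhood $U$ of $\partial K$, we therefore have $\P_t(K\setminus U)\to0$, while
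\[
J_{L^*}(\P_t,f_t)\le C|U|^{1/d}+C\,\P_t(K\setminus U)^{1-1/d}.
\]
As $|U|$ is arbitrarily small, $J_{L^*}(\P_t,f_t)\to0$.

(c) If $K$ is rigid, Lemma \ref{lem:linear} gives
\[
\sqrt{2t\Var_\P f}+J_{L^*}(\P,f)\le D\sqrt{t/2}-\Big(\frac{\sqrt{2t}}D-C\Big)\Big(\frac{D^2}4-\Var_\P f\Big).
\]
For large $t$, it follows that $\Psi^*(t)=D\sqrt{t/2}$ and that the maximisers are the measures $(\mu_0+\mu_1)/2$ described in (b). By rigidity, two diameters $(a,b)$ and $(a,b')$ have $b=b'$. So $\mu_0$ and $\mu_1$ are Dirac masses.

If $K$ is not rigid, there are a diameter $(a,b)$, an interior point $x$ and a number $y$ with $D-\|x-b\|<y<\|x-a\|$. We can then find $f\in\Lip_1$ with $f(a)=0$, $f(b)=D$ and $f=y$ on a small ball around $x$. This function gives
\begin{equation}\label{eq:nonrigid}
\Psi_L(\P^\lambda,t)\ge D\sqrt{\lambda t/2}+c(1-\lambda)^{1-1/d},
\end{equation}
which exceeds $D\sqrt{t/2}$ for $\lambda<1$ close to one. Since $L^*\ge L$, we obtain $\Psi^*(t)>D\sqrt{t/2}$. A singular measure has $J_{L^*}=0$ and so cannot be a maximiser.
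\end{proof}

\section{Applications \& outlook}\label{sec:applications}

It was observed in \cite{CTW} that, on an interval and at high levels, simultaneous confidence intervals for all Lipschitz functions need asymptotically be no wider than the worst-case interval for one function. We now prove a finite-sample statement of this kind in every dimension.

\begin{Theorem}\label{thm:DKW}
Let $K=[0,1]^d$, $d\ge2$, carry the $\ell_1$-norm. There is a constant $C_d$ such that for all $N\ge2$, $\P\in\mathfrak{P}(K)$ and $x\ge C_dr_N$,
\[
\P^\otimes\big(\W(\hat{\P}_N,\P)\ge x\big)\le e^{-2Nx^2/d^2}.
\]
\end{Theorem}

The fair coin shows that $2/d^2$ cannot be increased, and the uniform distribution shows that the threshold must have order $r_N$. The proof uses two lemmas. Below, $\Phi$ is the standard normal distribution function.

\begin{Lem}[Pinelis \cite{Pi}]\label{lem:Pinelis}
If $\osc f\le D$, then $\P^\otimes(\Delta_Nf\ge y)\le6\big(1-\Phi(2\sqrt Ny/D)\big)$ for all $y\in\R$.
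\end{Lem}

The cube has $2^d$ diameters, all equivalent by symmetry to $(\mathbf{0},\mathbf{1})$. For this diameter $\xi=\mathbf{1}$, and the functions $g=\xi\cdot x-f$ satisfy $0\le\partial_ig\le2$.

\begin{Lem}\label{lem:monotone}
Suppose that $\int\varrho\,d\P\le\tau$ for the diameter $(\mathbf{0},\mathbf{1})$. Then $\E\sup_g|\Delta_Ng|\le Cr_N\tau$, where $g$ runs over the functions on $K$ with $0\le\partial_ig\le2$ for all $i$ and $\osc g\le\tau$.
\end{Lem}

\begin{proof}
Normalise so that $g(\mathbf{0})=0$. By \eqref{eq:poisson}, replacing $N\Delta_N$ by $S=S_{N\P}$ costs at most $\tau\sqrt N$. Split $K$ according to which of $\mathbf{0}$ and $\mathbf{1}$ is nearer. On the second half we may subtract the constant $g(\mathbf{1})$, again at a cost of at most $\tau\sqrt N$, and the two halves are then symmetric. So we may take $S=S_\mu$ with $\int\|x\|\,d\mu\le N\tau$.

Change variables by $x_i=y_i^2$ and put $G(y)=g(x)$. Then $0\le\partial_iG\le4y_i$, so $|\nabla G|^2\le4\,y\cdot\nabla G$. Integration in polar coordinates gives
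\[
\int_{Q_0}|\nabla G|^2|y|^{-d}\,dy\le C\tau.
\]
For $k\ge0$ let $G_k(z)=G(2^{-k}z)$ on $Q_0$. We have $\Lip(G_k)\le C4^{-k}$ and $0\le G_k\le\min\{\tau,C4^{-k}\}$. Consequently
\[
\sum_k4^k\|G_k\|_{H^1}^2\le C\tau+\sum_k2^{kd}\int_{2^{-k}Q_0}|\nabla G|^2\le C\tau.
\]

Restrict the image of $S$ in the variable $y$ to $2^{-k}Q_0\setminus2^{-k-1}Q_0$, and rescale it to a centred Poisson process $S_k$ on $Q_0$. Let $n_k$ be its total intensity. Since $\|x\|=|y|^2$, we have $\sum_k4^{-k}n_k\le4N\tau$. Moreover $\langle g,S\rangle=\sum_k\langle G_k,S_k\rangle$. We apply Lemma \ref{lem:fourier}(a) with $n=N$ to each term and use the Cauchy--Schwarz inequality:
\begin{align*}
\E\sup_g|\langle g,S\rangle|&\le CN^{-1/d}\sum_k4^{-k}n_k+C\sqrt\tau\Big(s_N\sum_k4^{-k}n_k\Big)^{1/2}\\
&\le C\tau\varphi(N).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DKW}]
We may assume $x\le d$ and restrict to centred $f$. Put $\theta=4x/d^2$ and $c_0=e^{-4}d/36$, and decrease $\epsilon_0$ in Lemma \ref{lem:rigid} so that $\epsilon_0\le c_0/2$. Taking $C_d$ large makes both $x/r_N$ and $Nx^2$ as large as we wish. We split $\Lip_1$ into three parts and bound the probability of $\{\sup\Delta_Nf\ge x\}$ on each by $\frac13e^{-2Nx^2/d^2}$.

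\emph{Step 1: functions with $\osc f<d-\epsilon_0$.} By Lemma \ref{lem:fourier}(a) and \eqref{eq:poisson}, their supremum has mean at most $Cr_N$. Lemma \ref{lem:McD} bounds the probability by $\exp(-2N(x-Cr_N)^2/(d-\epsilon_0)^2)$, which suffices for large $C_d$.

Assign every other $f$ to a diameter satisfying \eqref{eq:deficit}, and fix this diameter. Write $f_0(z)=\xi\cdot z$ and $\omega=\int\varrho\,d\P$. Let $\tau_j=2^jA/(Nx^2)$, with $A=A(d)$ to be chosen. Let $\mathcal{C}_0$ be the class of assigned functions with $\delta(f)+\omega\le\tau_0$. For $j\ge1$, let $\mathcal{C}_j$ be the class with $\tau_{j-1}<\delta(f)+\omega\le\tau_j$. Empty classes are ignored.

\emph{Step 2: the classes $\mathcal{C}_j$ with $j\ge1$.} Let $\psi(f)=\log\int e^{\theta f}d\P-\theta\int f\,d\P$. By Taylor's formula, $\psi(f)$ equals $\theta^2/2$ times the variance of $f$ under an exponential tilt of $\P$. This tilt has density at least $e^{-\theta d}\ge e^{-4}$. For $f\in\mathcal{C}_j$, inequality \eqref{eq:deficit} therefore gives
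\[
\psi(f)\le\frac{\theta^2}2\Big(\frac{d^2}4-e^{-4}\int\Big(\frac{d^2}4-f^2\Big)d\P\Big)\le\frac{\theta^2d^2}8-\frac{c_0}2\theta^2\tau_j .
\]
Let $\tilde\P$ have density proportional to $e^{\theta f_0}$ with respect to $\P$. By Jensen's inequality,
\[
\psi(f_0)+\theta\langle f-f_0,\tilde\P-\P\rangle\le\psi(f).
\]
Changing the sampling law to $\tilde\P$, with expectation $\tilde\E$, we obtain
\[
\E\exp\Big(\theta N\sup_{\mathcal{C}_j}\Delta_Nf\Big)\le\exp\Big(N\sup_{\mathcal{C}_j}\psi(f)\Big)\,\tilde\E e^{\theta N\tilde Y},
\]
where $\tilde Y=\sup_{\mathcal{C}_j}\langle f-f_0,\hat\P_N-\tilde\P\rangle$. Since $\tilde\P\le e^4\P$, Lemma \ref{lem:monotone} gives $\tilde\E\tilde Y\le Cr_N\tau_j$. Also $\osc(f-f_0)^2=\delta(f)^2\le2\epsilon_0\tau_j$. By Lemma \ref{lem:McD}, for large $C_d$,
\[
\log\tilde\E e^{\theta N\tilde Y}\le N\theta^2\tau_j\Big(\frac{Cr_N}\theta+\frac{\epsilon_0}4\Big)\le\frac{c_0}4N\theta^2\tau_j.
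\]
Markov's inequality now yields
\[
\P^\otimes\Big(\sup_{\mathcal{C}_j}\Delta_Nf\ge x\Big)\le\exp\Big(-\frac{2Nx^2}{d^2}-\frac{4c_0}{d^4}2^jA\Big).
\]
We fix $A$ so large that the sum over $j\ge1$ and over the $2^d$ diameters is at most $\frac13e^{-2Nx^2/d^2}$.

\emph{Step 3: the class $\mathcal{C}_0$.} Let $Y=\sup_{\mathcal{C}_0}\Delta_N(f-f_0)$. For large $C_d$ we have $\tau_0\le1/6$ and, by Lemma \ref{lem:monotone}, $\E Y\le x\tau_0$. Lemma \ref{lem:McD} gives $\P^\otimes(Y\ge3x\tau_0)\le e^{-8Nx^2}$. Lemma \ref{lem:Pinelis} gives
\[
\P^\otimes\big(\Delta_Nf_0\ge x(1-3\tau_0)\big)\le\frac{C}{\sqrt Nx}\exp\Big(-\frac{2Nx^2}{d^2}+\frac{12A}{d^2}\Big).
\]
Summed over the diameters, these two bounds are at most $\frac13e^{-2Nx^2/d^2}$ once $C_d$ is large enough.
\end{proof}

The theorem replaces the sum in \eqref{eq:sum} by a maximum. In low dimension it also recovers the accuracy conjectured in \cite{CTW}, at the levels where the coin takes over.

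\begin{Cor}\label{cor:region}
In the setting of Theorem \ref{thm:DKW}, for all $N\ge2$, $\alpha\in(0,1)$ and $\P\in\mathfrak{P}(K)$, the Wasserstein ball around $\hat{\P}_N$ of radius
\begin{equation}\label{eq:max}
\max\bigg\{C_dr_N,\ d\sqrt{\frac1{2N}\log\frac1{1-\alpha}}\bigg\}
\end{equation}
contains $\P$ with probability at least $\alpha$. If $d\le5$ and the levels $\alpha_N$ have order $t>2C_d^2/d^2$, then
\[
\sup_{\P\in\mathfrak{P}(K)}q_N(\P,\alpha_N)-q_N\Big(\frac{\delta_{\mathbf{0}}+\delta_{\mathbf{1}}}2,\alpha_N\Big)=o(N^{-1/2}).
\]
\end{Cor}

\begin{proof}
The first claim restates Theorem \ref{thm:DKW}. For the second, put $u_N=-\log(1-\alpha_N)$. For large $N$ the supremum is at most $d\sqrt{u_N/(2N)}$. Under the coin, $2\sqrt N\,\W(\hat\P_N,\P)/d$ is the absolute value of a standardised symmetric binomial variable. By Cram\'er's expansion, for $1\ll z\ll\sqrt N$ it exceeds $z$ with probability
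\[
\exp\big(-z^2/2+O(\log z+z^4/N)\big).
\]
If $d\le5$, then $u_N^{3/2}=o(N)$. For every $\epsilon>0$, the probability at $z=\sqrt{2u_N}-\epsilon$ is therefore eventually larger than $e^{-u_N}$.
\end{proof}

\begin{Rem}
Rigidity is necessary here. By Theorem \ref{thm:fixed} and \eqref{eq:nonrigid}, the analogue of \eqref{eq:max} fails on every non-rigid body, whatever the constant in front of $r_N$. In particular it fails for the Euclidean norm.
\end{Rem}

Some questions remain open. We have not computed $C_d$ or the threshold $t_0$, and for $d\ge3$ the functions $L$ and $L^*$ are known only through the cell problem. In the plane we have not shown that $L^*$ is independent of the subsequence. An equation for $L^*$ analogous to \eqref{eq:MA} would settle this and make the least favourable measures computable at every level. Finally, our arguments use the linear duality of the $1$-Wasserstein distance and do not cover the distances of order $p>1$.

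\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{AST} L.~Ambrosio, F.~Stra and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}, 173:433--477, 2019.

\bibitem{AGGT} V.~Armegioiu, M.~Goldman, F.~Grotto and D.~Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

\bibitem{BB} F.~Barthe and C.~Bordenave. Combinatorial optimization over two random point sets. In \emph{S\'eminaire de Probabilit\'es XLV}, Lecture Notes in Math. 2078, pages 483--535. Springer, 2013.

\bibitem{BO} F.~Barthe and N.~O'Connell. Matchings and the variance of Lipschitz functions. \emph{ESAIM Probab. Stat.}, 13:400--408, 2009.

\bibitem{BL} S.~G. Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.}, 31:2567--2584, 2021.

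\bibitem{BGV} F.~Bolley, A.~Guillin and C.~Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. \emph{Probab. Theory Related Fields}, 137:541--593, 2007.

\bibitem{CY} S.-Y. Cheng and S.-T. Yau. On the regularity of the Monge--Amp\`ere equation $\det(\partial^2u/\partial x_i\partial x_j)=F(x,u)$. \emph{Comm. Pure Appl. Math.}, 30:41--68, 1977.

\bibitem{CTW} S.~N. Cohen, M.~N.~A. Tegn\'er and J.~C.~W. Wiesel. Bounding quantiles of Wasserstein distance between true and empirical measure. arXiv:1907.02006, 2019.

\bibitem{DM} G.~Dal Maso and L.~Modica. Nonlinear stochastic homogenization and ergodic theory. \emph{J. Reine Angew. Math.}, 368:28--42, 1986.

\bibitem{DY} V.~Dobri\'c and J.~E. Yukich. Asymptotics for transportation cost in high dimensions. \emph{J. Theoret. Probab.}, 8:97--118, 1995.

\bibitem{Fo} N.~Fournier. Convergence of the empirical measure in expected Wasserstein distance: non-asymptotic explicit bounds in $\R^d$. \emph{ESAIM Probab. Stat.}, 27:749--775, 2023.

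\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem{GO} A.~Ganesh and N.~O'Connell. Large and moderate deviations for matching problems and empirical discrepancies. \emph{Markov Process. Related Fields}, 13:85--98, 2007.

\bibitem{HWWM} W.~Huang, R.~Wang, Y.~Wu and D.~Meng. Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070, 2026.

\bibitem{Kl} B.~R. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. \emph{ESAIM Probab. Stat.}, 24:408--434, 2020.

\bibitem{Le} N.~Q. Le. Optimal boundary regularity for some singular Monge--Amp\`ere equations on bounded convex domains. \emph{Discrete Contin. Dyn. Syst.}, 42:2199--2214, 2022.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

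\bibitem{Mu} S.~M\"uller. A sharp version of Zhang's theorem on truncating sequences of gradients. \emph{Trans. Amer. Math. Soc.}, 351:4585--4597, 1999.

\bibitem{Pi} I.~Pinelis. On normal domination of (super)martingales. \emph{Electron. J. Probab.}, 11:1049--1070, 2006.

\bibitem{WB} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25:2620--2648, 2019.

\bibitem{Wu} L.~Wu. Large deviations, moderate deviations and LIL for empirical processes. \emph{Ann. Probab.}, 22:17--27, 1994.

\end{thebibliography}
\end{document}
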